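# ON THE EFFICIENCY OF INDEPENDENCE SAMPLERS WITH MIXTURE WEIGHTS LEARNED BY ON-LINE EM

Claude

*Autonomous unpublished manuscript*

We consider an independence sampler whose proposal is a mixture of $m$ densities. The weights are updated from the output by on-line EM, with no lower bound and no reprojection. We assume that some unknown mixture has importance weight at most $M$, and take test functions with values in $[0,1]$. We prove that the Kullback–Leibler optimal mixture has asymptotic variance at most $2M$, although it need not be geometrically ergodic. The constant $2$ is sharp. For fixed components and a constant stepsize determined by $m$ and the run length $n$, the adaptive sampler has mean square error at most $9M/n$ once $n\ge CMm^6\log^4(Mm)$. A more general inequality allows the components to be adapted, at a cost proportional to their total movement. For fixed, positive, linearly independent components and stepsizes $1/(k+1)$, we prove convergence of the weights, a strong law and a central limit theorem. These hold even when the weight of every defensive component tends to zero.

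**1. Introduction.** A Markov chain Monte Carlo (MCMC) method estimates an integral $\pi(f)$ by

$$S_n(f)=\frac1n\sum_{k=0}^{n-1}f(X_k),$$

where the transitions of $\{X_k\}$ leave $\pi$ invariant. In the independent Metropolis–Hastings algorithm (IMH), a candidate $y$ is drawn from a density $q$. It replaces the current state $x$ with probability $1\wedge w_q(y)/w_q(x)$, where $w_q=\pi/q$ is the *importance weight*. This chain is geometrically ergodic exactly when $w_q$ is essentially bounded [18]. If $w_q\le M$, its asymptotic variance is at most $(2M-1)\operatorname{var}_\pi(f)$ [16]. If $w_q$ is unbounded, even a bounded $f$ can have infinite asymptotic variance [6].

One would therefore like to minimize $\sup w_q$ over the available proposals. Andrieu and Moulines ([1], Section 7) discuss this uniform criterion and set it aside, in part because it is hard to optimize. They fit a mixture by an on-line EM algorithm, which aims at the Kullback–Leibler divergence $K(\pi\|q)=\pi(\log w_q)$. A small divergence does not bound $w_q$, so they reserve a fixed share of the proposal for a *defensive* density that dominates $\pi$ (cf. [11]). They also restart the algorithm when its parameter leaves a compact set. They obtain a law of large numbers and a central limit theorem, but do not compare the resulting variance with what the family of proposals could achieve.

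We ask how much is lost by this change of criterion, and whether EM can be trusted with all the weights, the defensive ones included. For a mixture $q_k=\sum_{j=1}^m a_{k,j}\zeta_j$, the recursion of [1] for the weights is

$$a_{k,j}=(1-\gamma_k)a_{k-1,j}+\gamma_k\,\frac{a_{k-1,j}\,\zeta_j(X_k)}{q_{k-1}(X_k)},\tag{1}$$

where $X_k$ is produced by an IMH step with proposal $q_{k-1}$.

A simple example shows the difficulty. On $\mathbb R^2$, take

$$\pi=\mathcal N(0,\operatorname{diag}(5/4,1/2)),\qquad \zeta_1=\mathcal N(0,I),\qquad \zeta_2=\mathcal N(0,2I).$$

Then $\pi\le 2.6\,\zeta_2$, while $\pi/\zeta_1$ is unbounded. Yet the Kullback–Leibler optimal mixture is $\zeta_1$ alone (Section 7.2). The recursion is thus directed at a point on the boundary of the simplex, where the only safe component has been removed and geometric ergodicity fails. The theory of [1] does not cover such a limit.

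Suppose that some mixture, unknown to the user, has importance weight at most $M$, and let $0\le f\le1$. Our results are the following.

1. The Kullback–Leibler optimum of a convex family containing such a proposal has asymptotic variance at most $2M$ (Theorem 3). The guarantee quoted above for the uniform criterion is $(2M-1)/4$, so the two differ by at most a universal factor.
2. With a constant stepsize chosen from $m$ and $n$, and fixed components, the adaptive sampler has root mean square error at most $2\sqrt{M/n}+CMm^3\log^2(Mm)/n$ from every starting point. The components may also be adapted by any rule, at the price of a term measuring their movement (Theorem 5).
3. With $\gamma_k=1/(k+1)$ and fixed, positive, linearly independent components, the weights converge to the optimum and the strong law holds (Theorem 8). The central limit theorem holds with the variance of the limiting kernel, which is at most $2M$ (Theorem 10).

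Two deterministic properties of (1) take the place of the usual safeguards. First, the importance weights met along any path are controlled on average, because a large one increases the share of a dominating component and no share can exceed one. Second, the update never increases the importance weight of the current state.

Several ingredients are known. Recursion (1) is the quasi-Bayes procedure of Smith and Makov [22], also called predictive recursion. Its convergence for independent observations is studied in [17], and the Lyapunov function of Section 5 comes from that literature. Telescoping the logarithms of the weights is a standard step in regret analysis, applied to (1) by Orseau, Lattimore and Legg [20]. The first-order condition behind Theorem 3 is classical [3, 15]. In importance sampling, Douc et al. [7] prove convergence to Kullback–Leibler optimal weights, and He and Owen [10] minimize the variance directly. Neufeld et al. [19] give regret bounds for choosing among unbiased estimators.

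What is new, as far as we know, is the link between the EM recursion and the error of the adaptive chain. Adaptive independence samplers have usually been validated by bounding the importance weights of the proposals in use, surely or with high probability [1, 4, 8, 13]. General error bounds and central limit theorems rest on drift, minorization or contraction conditions shared by the kernels [1, 2, 12, 14]. The constants in those error bounds reflect the worst kernel allowed. Here the leading term is set by the best mixture, and no drift condition is assumed for the limiting kernel.

Section 2 defines the algorithm and proves its pathwise properties. Section 3 treats Poisson's equation and the variance of the optimum. The finite-sample inequality, the strong law and the central limit theorem occupy Sections 4, 5 and 6. Section 7 applies them to normal components. Technical proofs are in the Appendices.

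**2. The algorithm and its pathwise properties.** Densities are taken with respect to a $\sigma$-finite measure on a Polish space $\mathsf X$. Chains start at a point of $\mathsf S=\{\pi>0\}$ and never leave this set. Pointwise inequalities, the norm $\|\cdot\|_\infty$ and the oscillation $\operatorname{osc}(f)=\sup f-\inf f$ all refer to $\mathsf S$. We write $\pi(h;B)=\pi(h\mathbb 1_B)$.

A *proposal* is a probability density $q$ that is positive on $\mathsf S$. Put

$$r_q=\frac q\pi,\qquad s_q(x,y)=r_q(x)\wedge r_q(y),\qquad \lambda_q(u)=\pi(r_q\wedge u),\qquad A(q)=\pi(w_q).$$

Since $\pi(r_q)\le1$, we have $\lambda_q\le1$ and $A(q)\ge1$. The IMH kernel is

$$P_q(x,dy)=s_q(x,y)\,\pi(dy)+\{1-\lambda_q(r_q(x))\}\,\delta_x(dy).\tag{2}$$

Let $m\ge2$, let $\Sigma_m$ be the closed simplex of probability vectors, and let $\gamma_k\in(0,1)$ be deterministic stepsizes. We allow the component densities $\zeta_{k,1},\dots,\zeta_{k,m}$ to depend on time, and set

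$$q_k=\sum_j a_{k,j}\zeta_{k,j},\qquad \bar\zeta_k=\sum_j\zeta_{k,j}.$$

The algorithm starts from $a_{0,j}=1/m$. Iteration $k\ge1$ has three steps.

1. Draw $X_k$ from $P_{q_{k-1}}(X_{k-1},\cdot)$, conditionally on the past.
2. Compute $u_{k,j}=\zeta_{k-1,j}(X_k)/q_{k-1}(X_k)$ and set $a_{k,j}=a_{k-1,j}(1-\gamma_k+\gamma_ku_{k,j})$.
3. Choose the densities $\zeta_{k,j}$ as measurable functions of the history.

We denote by $\mathcal F_k$ the history up to the end of iteration $k$, and abbreviate the subscript $q_k$ to $k$. Our basic assumption is the following.

(A1) There are deterministic $M<\infty$ and $b\in\Sigma_m$ such that $\pi\le M\sum_jb_j\zeta_{k,j}$ for all $k$.

The algorithm uses neither $M$ nor $b$. Define

$$\eta_k=\frac{\gamma_k}{1-\gamma_k},\qquad L_n=\log m+\sum_{k=1}^n\log(1+\eta_k),\qquad \delta_k=\max_j\Big|\log\frac{a_{k,j}}{a_{k-1,j}}\Big|.$$

LEMMA 1. *Under* (A1), *the following hold on every path.*

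(i) $a_{n,j}\ge e^{-L_n}$ *and* $w_n\le Me^{L_n}$.

(ii) $\delta_k\le\log(1+\eta_k\max_ju_{k,j})$ *and* $\sum_{k=1}^n\delta_k\le mL_n$.

(iii) $\sum_{k=1}^nw_{k-1}(X_k)\le ML_n\max_{1\le k\le n}(\eta_k^{-1}+e^{L_{k-1}})$.

(iv) *If the components do not depend on $k$, then* $w_k(X_k)\le w_{k-1}(X_k)$.

PROOF. The update can be written $a_{k,j}/a_{k-1,j}=(1+\eta_ku_{k,j})/(1+\eta_k)$. This gives the first part of (i), and the second follows from $\pi\le M\bar\zeta_n$. Telescoping,

$$\sum_{k=1}^n\log(1+\eta_ku_{k,j})=L_n+\log a_{n,j}\le L_n.\tag{3}$$

Since $\sum_ja_{k-1,j}u_{k,j}=1$, we have $\max_ju_{k,j}\ge1$. This gives the first part of (ii), and the second follows by summing (3) over $j$.

Next, $u_{k,j}\le1/a_{k-1,j}\le e^{L_{k-1}}$. The inequality $t\le(1+t)\log(1+t)$ therefore yields

$$u_{k,j}\le(\eta_k^{-1}+e^{L_{k-1}})\log(1+\eta_ku_{k,j}).$$

By (A1), $w_{k-1}(X_k)\le M\sum_jb_ju_{k,j}$, so (3) proves (iii). For fixed components, Jensen's inequality gives

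$$\frac{q_k(X_k)}{q_{k-1}(X_k)}=1-\gamma_k+\gamma_k\sum_ja_{k-1,j}u_{k,j}^2\ge1,$$

which is (iv). $\square$

**3. Poisson's equation and the Kullback–Leibler optimum.**

3.1. *Estimates for a single kernel.* For bounded $f$, put $\bar f=f-\pi(f)$ and define

$$\hat f_q=\sum_{t\ge0}P_q^t\bar f,\qquad v_q=P_q(\hat f_q^{\,2})-(P_q\hat f_q)^2,\qquad \sigma^2(q,f)=\pi(v_q).$$

When $A(q)<\infty$ these are well defined, and $\sigma^2(q,f)$ is the variance in the central limit theorem for the stationary chain with kernel $P_q$. The estimates below do not require $w_q$ to be bounded.

PROPOSITION 2. *Let $q$ be a proposal and let $\operatorname{osc}(f)\le1$. For all $t\ge0$,*

$$|P_q^tf(x)-P_q^tf(y)|\le\{1-\lambda_q(s_q(x,y))\}^t.\tag{4}$$

*Suppose that $A(q)\le A<\infty$, and put $J=2+\log(2A)$. Then $\hat f_q$ is the unique $\pi$-integrable function $g$ with $\pi(g)=0$ and $g-P_qg=\bar f$. It satisfies*

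$$|\hat f_q(x)-\hat f_q(y)|\le A+w_q(x)\vee w_q(y),\qquad |\hat f_q|\le2A+w_q,\tag{5}$$

$$\int s_q(x,y)\,|\hat f_q(x)-\hat f_q(y)|\,\pi(dy)\le J,\tag{6}$$

$$v_q(x)=\int s_q(x,y)\{\hat f_q(x)-\hat f_q(y)\}^2\pi(dy)-\bar f(x)^2\le4A^2+2w_q(x),\tag{7}$$

$$\sigma^2(q,f)\le2A(q).\tag{8}$$

*If $q'$ is a proposal with $A(q')\le A$ and $|\log(q'/q)|\le\delta$, then*

$$|\hat f_{q'}-\hat f_q|\le2(e^\delta-1)J\,(2A+w_{q'}).\tag{9}$$

See Appendix A for the proof. We shall combine these estimates with the decomposition of [1], equation (20). For bounded $\mathcal F_k$-measurable functions $g_k$, it reads

$$\sum_{k=0}^{n-1}(g_k-P_kg_k)(X_k)=\sum_{k=1}^n\xi_k+R_n,\tag{10}$$

where $\xi_k=g_{k-1}(X_k)-P_{k-1}g_{k-1}(X_{k-1})$ is a martingale difference and

$$R_n=g_0(X_0)-g_n(X_n)+\sum_{k=1}^n(g_k-g_{k-1})(X_k).$$

3.2. *Comparison of the two criteria.* A density at finite divergence from $\pi$ is positive $\pi$-almost everywhere. After a null set is removed from $\mathsf S$, it is a proposal.

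THEOREM 3. *Let $\mathcal Q$ be a convex set of probability densities, one of which has importance weight at most $M$. Let $q_*$ minimize $K(\pi\|\cdot)$ over $\mathcal Q$. Then*

$$\pi(q/q_*)\le1\qquad\text{for all }q\in\mathcal Q.\tag{11}$$

*Moreover, $A(q_*)\le M$, and $\sigma^2(q_*,f)\le2M\operatorname{osc}(f)^2$ for every bounded $f$.*

PROOF. Inequality (11) is the classical optimality condition [3, 15]; we recall the argument. The minimum is at most $\log M$, hence finite. Comparing $q_*$ with $(1-t)q_*+tq$ gives

$$\pi\big(t^{-1}\log\{1+t(q/q_*-1)\}\big)\le0.$$

For $0<t\le1/2$ the integrand is at least $-2\log2$. Fatou's lemma, as $t\downarrow0$, gives (11).

Now choose $q\in\mathcal Q$ with $\pi\le Mq$. Then $A(q_*)=\pi(\pi/q_*)\le M\pi(q/q_*)\le M$, and (8) completes the proof. $\square$

Conversely, (11) implies that $q_*$ is a minimizer, by Jensen's inequality.

REMARK 1. The constant $2$ cannot be lowered. On three points, let $M>2$, $0<p<1$, $t=p^2/(M-1)$, and

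$$\pi=(p,1-p,0),\qquad \zeta_1=\Big(\frac pM,\frac{1-p}M,1-\frac1M\Big),\qquad \zeta_2=(t,1-t,0).$$

Then $\pi\le M\zeta_1$. Also $\pi(\zeta_1/\zeta_2)=M^{-1}\{p^2/t+(1-p)^2/(1-t)\}\le1$, so the optimal mixture is $q_*=\zeta_2$. Its two-state kernel has spectral gap $p/(M-1)$. For the indicator $f$ of the first point,

$$\sigma^2(q_*,f)=(1-p)(2M-2-p).$$

Divide by $M$, and let $p\to0$ and then $M\to\infty$. Note also that $\sup w_{q_*}=(M-1)/p$ admits no bound in terms of $M$.

**4. A finite-sample oracle inequality.** We now show that a bound of the same form holds for the adaptive chain, with no convergence requirement on the weights or the components. The movement of the components is measured as follows.

(A2) There are random variables $d_k\ge0$ such that $|\zeta_{k,j}-\zeta_{k-1,j}|\le d_k(\bar\zeta_k\wedge\bar\zeta_{k-1})$ for all $j$ and $k\ge1$.

We put $\Delta_n=\sum_{k=1}^nd_k$; for fixed components one may take $\Delta_n=0$. In this section $C$ denotes universal constants and $\|Z\|_2=(\mathbb EZ^2)^{1/2}$. The following consequence of Proposition 2 is proved in Appendix B.

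LEMMA 4. *Let $W\ge2$, and let $q,q'$ be proposals with importance weights at most $W$ and $|\log(q'/q)|\le\delta$. For bounded $h$,*

$$\|\hat h_q\|_\infty\le CW\|h\|_\infty,\qquad \|\hat h_{q'}-\hat h_q\|_\infty\le C\delta\,W\log W\,\|h\|_\infty.$$

*For $0\le f\le1$, the function $H_q=v_q-2w_q$ satisfies*

$$\pi(H_q)\le0,\qquad \|H_q\|_\infty\le CW\log W,\qquad \|H_{q'}-H_q\|_\infty\le C\delta\,W\log^2W.$$

THEOREM 5. *Assume* (A1) *and* (A2). *Fix $n\ge1$ and $\Lambda>0$, and use the constant stepsize $\gamma=1-e^{-\Lambda/n}$. Put $L=\Lambda+\log m$ and $W=Me^L$. For every starting point in $\mathsf S$ and every measurable $f$ with $0\le f\le1$,*

$$\|S_n(f)-\pi(f)\|_2\le\sqrt{\frac{2M}n\Big(1+\frac{\log m}\Lambda\Big)}+\frac{CW\log W}n\big(mL+e^L\|\Delta_n\|_2\big).\tag{12}$$

PROOF. Here $L_n=L$ and $\eta_k\ge\Lambda/n$. By Lemma 1(i), $w_k\le W$ for $k\le n$.

Let $q'=\sum_ja_{k,j}\zeta_{k-1,j}$. Then $|\log(q'/q_{k-1})|\le\delta_k$. Since $q_k\wedge q'\ge e^{-L}(\bar\zeta_k\wedge\bar\zeta_{k-1})$, assumption (A2) gives

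$$|\log(q_k/q')|\le\frac{|q_k-q'|}{q_k\wedge q'}\le e^Ld_k.$$

Thus $|\log(q_k/q_{k-1})|\le\bar\delta_k:=\delta_k+e^Ld_k$. By Lemma 1(ii),

$$D:=\sum_{k=1}^n\bar\delta_k\le mL+e^L\Delta_n.\tag{13}$$

Apply (10) with $g_k=\hat f_k$. The left-hand side is $n\{S_n(f)-\pi(f)\}$, and Lemma 4 gives $|R_n|\le CW\log W\,(1+D)$. For the martingale,

$$\mathbb E\Big(\sum_{k=1}^n\xi_k\Big)^2=\mathbb E\sum_{k<n}v_k(X_k)=2\,\mathbb E\sum_{k<n}w_k(X_k)+\mathbb E\sum_{k<n}H_k(X_k).\tag{14}$$

We have $|w_k-w_{k-1}|\le W\bar\delta_k$. Lemma 1(iii) therefore gives, on every path,

$$\sum_{k<n}w_k(X_k)\le W(1+D)+\sum_{k=1}^nw_{k-1}(X_k)\le W(1+D+L)+\frac{MLn}\Lambda.$$

For the last sum in (14), apply (10) a second time, taking for $g_k$ the centered solution of Poisson's equation for the function $H_k$ and the kernel $P_k$. Changing first the function and then the kernel, Lemma 4 gives

$$\|g_k-g_{k-1}\|_\infty\le C(W\log W)^2\bar\delta_k,\qquad \|g_k\|_\infty\le C(W\log W)^2.$$

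The martingale term has mean zero and $\pi(H_k)\le0$. Hence

$$\mathbb E\sum_{k<n}H_k(X_k)\le C(W\log W)^2(1+\mathbb ED).$$

It follows that (14) is at most $2MLn/\Lambda+C(W\log W)^2(1+L+\mathbb ED)$. Take square roots and add the bound on the first remainder $R_n$. By (13) and $mL\ge1$, this gives (12). $\square$

REMARK 2. For fixed components and $\Lambda=\log m$, the theorem gives

$$\|S_n(f)-\pi(f)\|_2\le2\sqrt{M/n}+CMm^3\log^2(Mm)/n.$$

The mean square error is then at most $9M/n$ for $n\ge C^2Mm^6\log^4(Mm)$. We have not optimized the power of $m$.

The gain from adaptation can be of order $m$. If $\zeta_1=\pi$ and the other components vanish on $\mathsf S$, then $M=1$, while the sampler with the initial weights has asymptotic variance $(2m-1)\operatorname{var}_\pi(f)$.

**5. Law of large numbers and convergence of the weights.** We turn to an infinite run, in which the importance weights may have no uniform bound.

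(A3) The components $\zeta_1,\dots,\zeta_m$ do not depend on $k$ and are positive on $\mathsf S$. No nontrivial linear combination of them vanishes $\pi$-almost everywhere. The stepsizes are $\gamma_k=1/(k+1)$.

We assume (A1) and (A3) in this section and the next. Write $q_a=\sum_ja_j\zeta_j$ and $\bar\zeta=\sum_j\zeta_j$, and abbreviate the subscript $q_a$ to $a$. Put

$$\underline r=\min_j\zeta_j/\pi,\qquad \bar r=\bar\zeta/\pi,\qquad c=\pi(1\wedge\underline r)>0.$$

Then $\pi(\bar r)\le m$, and

$$\lambda_a(u)\ge c\,(1\wedge u)\qquad\text{for all }a\in\Sigma_m.\tag{15}$$

Since $\eta_k=1/k$ and $e^{L_n}=m(n+1)$, Lemma 1 gives the deterministic bounds

$$\delta_k\le\log(1+m),\qquad \sum_{k=1}^n\delta_k=O(\log n),\qquad \sum_{k=0}^nw_k(X_k)=O(n\log n).\tag{16}$$

The map $a\mapsto K(\pi\|q_a)$ is lower semicontinuous by Fatou's lemma, because $\log w_a\ge1-\bar r$. It therefore has a minimizer $a^*$, which we indicate by the subscript $*$. By Jensen's inequality and (11), $\pi(q_*/q_a)\ge1/\pi(q_a/q_*)\ge1$. Equality throughout forces $q_a=q_*$ $\pi$-almost everywhere. Thus

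$$\pi(q_*/q_a)>1\qquad\text{for }a\ne a^*.\tag{17}$$

In view of (11), the minimizer is unique.

The monotonicity in Lemma 1(iv) yields a drift inequality that has no error term due to adaptation.

LEMMA 6. *Let $\Phi:\mathsf S\times(0,\infty)\to[0,\infty)$ be measurable and nondecreasing in its second argument. Put $\Phi_k=\Phi(X_k,w_k(X_k))$. Then*

$$\mathbb E[\Phi_{k+1}\mid\mathcal F_k]\le\Phi_k-\frac{c\,\Phi_k}{1\vee w_k(X_k)}+\int\Phi(y,w_k(y))\,r_k(y)\,\pi(dy).$$

PROOF. By Lemma 1(iv), $\Phi_{k+1}\le\Phi(X_{k+1},w_k(X_{k+1}))$. Integrate the right-hand side against (2), using $s_k(x,y)\le r_k(y)$ and (15). $\square$

PROPOSITION 7. *For every measurable $h:\mathsf S\to[0,1]$, almost surely,*

$$\limsup_{n\to\infty}S_n(h)\le c^{-1}\pi\big(h(1+\bar r)\big).$$

PROOF. Fix $n$, put $B=n^{1/3}$, and take $\Phi(x,t)=h(x)\{(1\vee t)\wedge B\}$ in Lemma 6. Summing over $k<n$ gives

$$c\sum_{k<n}h(X_k)\mathbb 1\{w_k(X_k)\le B\}\le n\,\pi\big(h(1+\bar r)\big)+B+\sum_{k=1}^n\big(\Phi_k-\mathbb E[\Phi_k\mid\mathcal F_{k-1}]\big).$$

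The martingale increments are bounded by $B$. By Azuma's inequality, the last sum exceeds $n^{11/12}$ with probability at most $\exp(-n^{1/6}/2)$. Almost surely this happens for only finitely many $n$. Finally, by (16), the number of $k<n$ with $w_k(X_k)>B$ is $O(n^{2/3}\log n)$. $\square$

THEOREM 8. *Assume* (A1) *and* (A3). *For every starting point in $\mathsf S$ and every bounded measurable $f$, we have $S_n(f)\to\pi(f)$ almost surely. Moreover, $a_n\to a^*$ almost surely.*

PROOF. For the first claim we freeze the kernel over a fixed number of steps, in the spirit of [21]. We may take $0\le f\le1$. By (4) and (15), for all $a\in\Sigma_m$,

$$|P_a^Nf(x)-\pi(f)|\le e_N(x):=\int\{1-c\,(1\wedge\underline r(x)\wedge\underline r(y))\}^N\pi(dy).$$

The functions $e_N$ take values in $[0,1]$ and tend to zero pointwise.

Apply (10) with $g_k=\sum_{t<N}P_k^t\bar f$, so that $g_k-P_kg_k=f-P_k^Nf$. By (2), $\|(P_k-P_{k-1})h\|_\infty\le(e^{\delta_k}-1)\operatorname{osc}(h)$. Hence

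$$\|g_k\|_\infty\le N,\qquad \|g_k-g_{k-1}\|_\infty\le N^2(1+m)\delta_k.$$

By (16), $R_n=O(\log n)$. The martingale has bounded increments, so it is $o(n)$ almost surely. Proposition 7 now gives

$$\limsup_n|S_n(f)-\pi(f)|\le\limsup_nS_n(e_N)\le c^{-1}\pi\big(e_N(1+\bar r)\big).$$

The right-hand side tends to zero as $N\to\infty$.

For the second claim, let $V(a)=\sum_{j:a_j^*>0}a_j^*\log(a_j^*/a_j)\ge0$. Then

$$V(a_k)-V(a_{k-1})=\log(1+1/k)-\sum_ja_j^*\log(1+u_{k,j}/k)\le1/k.\tag{18}$$

Fix $\varepsilon>0$ and let $\mathcal C$ be the closure of $\{V\ge\varepsilon\}$ in $\Sigma_m$. It does not contain $a^*$, where $V$ is continuous and vanishes. By (17) and monotone convergence, each $p\in\mathcal C$ admits $\tau_p>0$ such that the bounded function

$$h_p=\frac{q_*}{q_p+2\tau_p\bar\zeta}$$

satisfies $\pi(h_p)>1$. Cover $\mathcal C$ by finitely many open sup-norm balls, with centers $p\in F$ and radii $\tau_p$. Put

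$$\tau=\varepsilon\wedge\min_{p\in F}\tau_p,\qquad \kappa=\min_{p\in F}\pi(h_p)-1>0,\qquad n_i=\lceil e^{\tau i/2}\rceil.$$

The sum of $1/k$ over the block $n_i<k\le n_{i+1}$ tends to $\tau/2$, and $\max_j|a_{k,j}-a_{k-1,j}|\le1/k$. So if $i$ is large and $a_{n_i}$ lies in the ball centered at $p$, then $q_{k-1}\le q_p+2\tau_p\bar\zeta$ throughout the block. Insert the resulting lower bound for $u_{k,j}$ in (18) and use $\log(1+t)\ge t-t^2$. This gives

$$V(a_{n_{i+1}})-V(a_{n_i})\le\sum_{n_i<k\le n_{i+1}}\Big\{\frac{1-h_p(X_k)}k+\frac1{(2\tau k)^2}\Big\}.$$

By the first claim and summation by parts, for each $p\in F$ the right-hand side converges almost surely to $\tau\{1-\pi(h_p)\}/2\le-\kappa\tau/2$.

Eventually, then, $V$ decreases by at least $\kappa\tau/4$ over every block that starts with $V\ge\varepsilon$. By (18), it also increases by at most $\varepsilon$ within any late block. Hence $\limsup_nV(a_n)\le3\varepsilon$. Since $\varepsilon$ is arbitrary, Pinsker's inequality gives $a_n\to a^*$. $\square$

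**6. Central limit theorem.** Theorem 3 provides the moment $\pi(w_*)\le M$. No higher moment is available in general (Section 7.2), so the proof has to work with this one alone. Put

$$\mathcal V=\{a\in\Sigma_m:a_j\ge a_j^*/2\text{ for all }j\},\qquad U=\bar\zeta/q_*.$$

By Theorem 8, almost surely $a_k\in\mathcal V$ for all large $k$. We have $U\ge1$, and $\pi(U)\le m$ by (11). For $a\in\mathcal V$,

$$q_a\ge q_*/2,\qquad w_a\le2w_*\le2MU,\qquad A(q_a)\le2M.\tag{19}$$

For $\ell\ge1$ define

$$Y_k^\ell=U(X_k)\,\mathbb 1\{w_k(X_k)\ge\ell\},\qquad T_n^\ell=\frac1{\sqrt n}\sum_{k=1}^n\frac{Y_k^\ell}{\sqrt k},\qquad \beta(\ell)=\pi(U;2w_*\ge\ell).$$

Note that $n^{-1}\sum_{k=1}^nY_k^\ell\le T_n^\ell$, and that $\beta(\ell)\to0$ as $\ell\to\infty$. The next lemma is proved in Appendix C.

LEMMA 9. *Assume* (A1) *and* (A3).

(i) $w_k(X_k)/\sqrt k\to0$ *almost surely.*

(ii) *For every $\varepsilon>0$,* $\lim_{\ell\to\infty}\limsup_{n\to\infty}\mathbb P(T_n^\ell>\varepsilon)=0$.

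(iii) *For bounded $f$ and $x\in\mathsf S$, the map $a\mapsto v_a(x)$ is continuous on $\mathcal V$.*

THEOREM 10. *Assume* (A1) *and* (A3). *For every starting point in $\mathsf S$ and every bounded measurable $f$,*

$$\sqrt n\,\{S_n(f)-\pi(f)\}\xrightarrow{\ \mathcal D\ }\mathcal N\big(0,\sigma^2(q_*,f)\big),\qquad \sigma^2(q_*,f)\le2M\operatorname{osc}(f)^2.$$

PROOF. The variance bound is Theorem 3. Take $0\le f\le1$ and apply (10) with $g_k=\hat f_k$. For each $k$ this function has a deterministic bound, by Lemma 1(i) and (5). Finitely many terms do not affect any of the limits below, so we may use (19) for $a_k$. Constants $C$ in this proof depend only on $m$ and $M$.

*The remainder.* By (5) and Lemma 9(i), $g_n(X_n)=o(\sqrt n)$ almost surely. By (9) and (16),

$$|(g_k-g_{k-1})(X_k)|\le C\delta_k\{1+w_k(X_k)\}.$$

For large $k$ we have $w_k(X_k)\le\sqrt k$, and $\delta_k\le2U(X_k)/k$ by Lemma 1(ii). Splitting according to whether $w_k(X_k)<\ell$, we obtain

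$$|(g_k-g_{k-1})(X_k)|\le C(1+\ell)\delta_k+Ck^{-1/2}Y_k^\ell.$$

By (16), $|R_n|/\sqrt n\le o(1)+CT_n^\ell$ almost surely, for each $\ell$. Lemma 9(ii) shows that $R_n/\sqrt n\to0$ in probability.

By the martingale central limit theorem ([9], Corollary 3.1), it remains to prove that, in probability and for every $\varepsilon>0$,

$$\frac1n\sum_{k<n}v_k(X_k)\to\pi(v_*),\qquad \frac1n\sum_{k<n}\mathbb E\big[\xi_{k+1}^2\mathbb 1\{|\xi_{k+1}|>\varepsilon\sqrt n\}\mid\mathcal F_k\big]\to0.\tag{20}$$

*The conditional variance.* Let $B=16M^2+2\ell$, and put

$$\omega_\rho(x)=\sup\{|v_a(x)\wedge B-v_*(x)\wedge B|:a\in\mathcal V,\ |a-a^*|\le\rho\}.$$

By Lemma 9(iii), these bounded functions are measurable and decrease to zero as $\rho\downarrow0$. Apply Theorem 8 to $v_*\wedge B$ and to $\omega_\rho$, and let $\rho\downarrow0$ along a sequence. This gives

$$\frac1n\sum_{k<n}v_k(X_k)\wedge B\to\pi(v_*\wedge B)\qquad\text{almost surely.}$$

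By (7) and (19), $0\le v_k(X_k)-v_k(X_k)\wedge B\le CY_k^\ell$. Letting $\ell\to\infty$ and using Lemma 9(ii) proves the first limit in (20).

*The Lindeberg condition.* We have $\xi_{k+1}=g_k(X_{k+1})-g_k(X_k)+\bar f(X_k)$, so $|\xi_{k+1}|\le1$ after a rejection. For a move from $x$ to $y$, put $z=w_k(x)\vee w_k(y)=1/s_k(x,y)$. Then $|\xi_{k+1}|\le1+2M+z$ by (5). Once $\varepsilon\sqrt n>1+2M+\ell$, the conditional expectation in (20) is therefore at most

$$C\int z\,\mathbb 1\{z\ge\ell\}\,\pi(dy)\le C\big[w_k(x)\mathbb 1\{w_k(x)\ge\ell\}+\pi(w_k;w_k\ge\ell)\big],\qquad x=X_k.$$

By (19) this is at most $C\{Y_k^\ell+\beta(\ell)\}$. Lemma 9(ii) gives the second limit in (20). $\square$

REMARK 3. If $\pi$ is itself one of the mixtures, then $q_*=\pi$ and the limiting variance is $\operatorname{var}_\pi(f)$, as for independent sampling.

A fixed defensive share still has a use for unbounded functions. By [6], Theorem 2, a function $f\in L^2(\pi)$ has finite asymptotic variance under $P_q$ if and only if $\pi(w_q\bar f^2)<\infty$. When $w_*$ is essentially unbounded, some square-integrable functions fail this test.

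**7. Application: normal components.**

7.1. *Learning the defensive weights.* Theorem 5 applies when fitted components are combined with fixed defensive ones, as in [1]. The fit may be poor and need not converge.

COROLLARY 11. *Let $\mathsf X=\mathbb R^d$. Suppose that some components are fixed, that one of these is a Student density, and that a mixture of the fixed components has importance weight at most $M$. Let the other components be normal, with means and covariances $\theta_{k,j}$ adapted within a fixed convex compact set of nondegenerate parameters. In the run of length $n\ge3$, use the stepsize of Theorem 5 with $\Lambda=\log\log n$. Suppose that, for some $0\le\rho<1/2$,*

$$\Big\|\sum_{k=1}^n\max_j|\theta_{k,j}-\theta_{k-1,j}|\Big\|_2=O(n^\rho).$$

*Then $\limsup_nn\,\mathbb E\{S_n(f)-\pi(f)\}^2\le2M$ for $0\le f\le1$.*

PROOF. On the compact parameter set, the gradient of the normal density with respect to its parameters is bounded by a constant times the Student density. Hence (A2) holds with $d_k$ proportional to $\max_j|\theta_{k,j}-\theta_{k-1,j}|$. Since $e^L=m\log n$, the second term in (12) is $O(n^{\rho-1}\log^3n)=o(n^{-1/2})$. Also $\log m/\Lambda\to0$. $\square$

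The movement condition holds, for instance, for any projected stochastic approximation with bounded update directions and stepsizes $k^{-\alpha}$, $\alpha>1/2$.

7.2. *The role of the assumptions.* For $\alpha,\beta>0$ with $\alpha\beta<1$, consider on $\mathbb R^d$

$$\pi=\mathcal N\big(0,\operatorname{diag}(1+\alpha,\tfrac12,\dots,\tfrac12)\big),\qquad \zeta_1=\mathcal N(0,I),\qquad \zeta_2=\mathcal N(0,(1+\beta)I).$$

A Gaussian integral gives

$$\pi(\zeta_2/\zeta_1)=\{(1-\alpha\beta)(1+\beta/2)^{d-1}\}^{-1/2}.$$

This is at most one for large $d$, and whenever it is, $q_*=\zeta_1$. In that case, for $p>0$, $\pi(w_*^p)<\infty$ if and only if $p\alpha<1$.

Take $\beta=1$ and $\alpha<1$, so that $\zeta_2$ dominates $\pi$ and Theorems 8 and 10 apply. The example of the Introduction is $\alpha=1/4$, $d=2$. Almost surely the weight of $\zeta_2$ tends to zero, and yet the central limit theorem holds. For any $p>1$, the choice $1/p\le\alpha<1$ with $d$ large gives an example with $\pi(w_*^p)=\infty$.

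The bounded importance weight in Theorem 3 cannot be replaced by finiteness of $A(q)$ for some $q\in\mathcal Q$. With $\alpha=1$, $\beta=1/2$ and $d=5$, we have $A(\zeta_2)<\infty$ but $A(q_*)=\infty$.

Convexity is also needed. Let $\pi=\frac34\mathcal N(0,1)+\frac14\mathcal N(0,4)$ and let $\mathcal Q$ be the family of all normal densities on $\mathbb R$. The member $\mathcal N(0,4)$ has importance weight at most $2$. The optimum is $q_*=\mathcal N(0,7/4)$, and $A(q_*)=\infty$. In both counterexamples the indicator of $\{x_1>0\}$ has infinite asymptotic variance, by the criterion in Remark 3.

## APPENDIX A: PROOF OF PROPOSITION 2

We drop the subscript $q$. For (4) we use the standard monotone coupling of independence samplers [5, 16]. Suppose that $w(x)\ge w(y)$, and run copies from $x$ and $y$ with the same candidates and the same uniform variables. The first copy accepts every candidate of weight at least $w(x)$. Until it accepts, the second copy therefore has weight at most $w(x)$. When the first copy accepts, so does the second, and they meet. The first copy accepts with probability $\lambda(r(x))=\lambda(s(x,y))$ at each step, which proves (4).

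By Jensen's inequality, as in [6], Corollary 2,

$$1/\lambda(u)\le\pi(w\vee u^{-1})\le A+1/u.\tag{21}$$

Summing (4) over $t$ gives

$$\sum_{t\ge0}|P^tf(x)-P^tf(y)|\le\frac1{\lambda(s(x,y))}\le A+w(x)\vee w(y).\tag{22}$$

Integration in $y$ gives $\sum_t|P^t\bar f|\le2A+w$. This proves (5). Since $P(x,\cdot)\le\delta_x+r(x)\pi$, dominated convergence shows that $\pi(\hat f)=0$ and $\hat f-P\hat f=\bar f$.

For uniqueness, let $h$ be integrable with $Ph=h$ and $\pi(h)=0$. Multiply $h-Ph$ by $\arctan h$, integrate and symmetrize:

$$\iint s(x,y)\{h(x)-h(y)\}\{\arctan h(x)-\arctan h(y)\}\,\pi(dx)\pi(dy)=0.$$

Since $s>0$, $h$ is constant, hence zero, $\pi$-almost everywhere. Then (2) gives $\lambda(r(x))h(x)=0$ for every $x\in\mathsf S$, so $h=0$.

The function $\lambda(u)=\int_0^u\pi(r>t)\,dt$ is concave. So $u/\lambda(u)$ is nondecreasing, with derivative at most $1/\lambda(u)$. By (22), the left-hand side of (6) is at most

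$$\pi\Big(\frac r{\lambda(r)}\Big)\le\frac1{A\lambda(1/A)}+\int_{1/A}^\infty\frac{\pi(r>t)}{\lambda(t)}\,dt\le2+\log(2A).$$

The last step uses $\lambda\le1$ and $\lambda(1/A)\ge1/(2A)$, which follows from (21).

The identity in (7) holds because $v(x)$ is the variance of $\hat f(y)-\hat f(x)$ under $P(x,dy)$, and the mean of this quantity is $-\bar f(x)$. By (5) the integrand is at most $2A^2s+2/s$. Since $\int s\,\pi(dy)\le1$ and $\int s^{-1}\pi(dy)\le w(x)+A$, the bound in (7) follows.

Put $\mathcal E=\frac12\iint s(x,y)\{\hat f(x)-\hat f(y)\}^2\pi(dx)\pi(dy)$. By (6) and the integrability of $\hat f$, symmetrization is justified and gives

$$\mathcal E=\pi(\bar f\hat f)=\frac12\iint\{f(x)-f(y)\}\{\hat f(x)-\hat f(y)\}\,\pi(dx)\pi(dy)<\infty.$$

The Cauchy–Schwarz inequality then yields

$$\mathcal E\le\frac12\iint\frac{\{f(x)-f(y)\}^2}{s(x,y)}\,\pi(dx)\pi(dy)\le\frac12\iint\{w(x)+w(y)\}\,\pi(dx)\pi(dy)=A(q).$$

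Since $\sigma^2(q,f)=2\mathcal E-\pi(\bar f^2)$, this proves (8).

Finally, let $\psi=(P_{q'}-P_q)\hat f_q$, so that $\pi(\psi)=0$. As $|s_{q'}-s_q|\le(e^\delta-1)s_q$, (6) gives $\operatorname{osc}(\psi)\le2(e^\delta-1)J$. Moreover $(I-P_{q'})(\hat f_{q'}-\hat f_q)=\psi$. By uniqueness, $\hat f_{q'}-\hat f_q=\hat\psi_{q'}$, and (5) gives (9). $\square$

## APPENDIX B: PROOF OF LEMMA 4

Use Proposition 2 with $A=W$, so that $J\le5\log W$. The bound on $\|\hat h_q\|_\infty$ is (5), and $\pi(H_q)\le0$ is (8). Write $G(x,y)=\hat f_q(x)-\hat f_q(y)$, and define $G'$ likewise from $q'$. By (5) and (6), $\int s_qG^2\,\pi(dy)\le2WJ$. With (7), this bounds $\|H_q\|_\infty$.

For $\delta>1$, the two difference estimates follow from these uniform bounds. For $\delta\le1$, the first is (9). For the second, (7) gives

$$|v_{q'}(x)-v_q(x)|\le\int|s_{q'}-s_q|\,G^2\,\pi(dy)+\|G'-G\|_\infty\int s_{q'}(|G|+|G'|)\,\pi(dy).$$

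The first term is at most $C\delta WJ$. In the second, $\|G'-G\|_\infty\le C\delta WJ$ by (9), and the integral is at most $(e+1)J$ by (6). Since $|w_{q'}-w_q|\le W\delta$, the lemma follows. $\square$

## APPENDIX C: PROOF OF LEMMA 9

(i) Fix $\varepsilon>0$. On $\{a_{k-1}\in\mathcal V\}$, the conditional probability that $X_k\ne X_{k-1}$ and $w_{k-1}(X_k)>\varepsilon\sqrt k$ is at most

$$\pi(r_{k-1};w_{k-1}>\varepsilon\sqrt k)\le\frac{\pi(2w_*>\varepsilon\sqrt k)}{\varepsilon\sqrt k}.$$

Since $\sum_{1\le k<t^2}k^{-1/2}\le2t$, these bounds sum to at most $4\pi(w_*)/\varepsilon^2<\infty$. By the Borel–Cantelli lemma and Lemma 1(iv), almost surely for all large $k$,

$$w_k(X_k)\le w_{k-1}(X_k)\le w_{k-1}(X_{k-1})\vee\varepsilon\sqrt k.$$

Induction gives $\limsup_kw_k(X_k)/\sqrt k\le\varepsilon$.

(ii) Take $\Phi(x,t)=U(x)\,t\,\mathbb 1\{t\ge\ell\}$ in Lemma 6. Then

$$\mathbb E[\Phi_{k+1}\mid\mathcal F_k]\le\Phi_k-cY_k^\ell+\pi(U;w_k\ge\ell).\tag{23}$$

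The last term is always at most $m$, so every $\Phi_k$ is integrable. It is at most $\beta(\ell)$ when $a_k\in\mathcal V$.

Fix $n_0\ge1$ and let $\nu=\inf\{k\ge n_0:a_k\notin\mathcal V\}$. Multiply (23) by $k^{-1/2}\mathbb 1\{\nu>k\}$, which is $\mathcal F_k$-measurable and nonincreasing in $k$. Taking expectations and summing,

$$c\,\mathbb E\sum_{k=n_0}^nk^{-1/2}Y_k^\ell\,\mathbb 1\{\nu>k\}\le\mathbb E\Phi_{n_0}+2\sqrt n\,\beta(\ell).$$

The terms with $k<n_0$ contribute $o(1)$ to $T_n^\ell$. Markov's inequality gives

$$\limsup_n\mathbb P(T_n^\ell>\varepsilon)\le\mathbb P(\nu<\infty)+\frac{4\beta(\ell)}{c\,\varepsilon}.$$

By Theorem 8, $\mathbb P(\nu<\infty)\to0$ as $n_0\to\infty$. Now let $\ell\to\infty$.

(iii) We may assume $\operatorname{osc}(f)\le1$. Since $s_a(x,y)\le\bar r(y)$, induction on $t$ and dominated convergence show that $a\mapsto P_a^t\bar f(x)$ is continuous. For $a\in\mathcal V$ we have $\lambda_a(s_a)\ge\lambda_*(s_*)/2$, so (4) gives

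$$|P_a^t\bar f(x)|\le\int\{1-\lambda_*(s_*(x,y))/2\}^t\,\pi(dy).$$

The right-hand side is summable in $t$, by (21). Hence $a\mapsto\hat f_a(x)$ is continuous on $\mathcal V$. By (5) and (19), the integrand in (7) is at most $8M^2\bar r(y)+4\{w_*(x)+w_*(y)\}$, which is integrable in $y$. Dominated convergence proves the claim. $\square$
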